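# Approximating Max-Vertex Cover$_k$: Tight Bounds up to Density 0.59 under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an edge-weighted graph on $n$ vertices and a parameter $k$, the Max-Vertex Cover$_k$ problem asks for $k$ vertices that cover the largest weight of edges. We define two explicit functions $\alpha$ and $s$, and prove the following guarantees for a randomized polynomial time algorithm, each up to an arbitrarily small constant error.

- For every fixed $0<q\le 0.59$, the approximation ratio is $\alpha(q)$ whenever $k\ge qn$.
- For every $k$, if some $k$ vertices cover an $r$ fraction of the weight, the algorithm covers an $s(r)$ fraction.

Under the Unique Games Conjecture, the first guarantee is optimal for each such $q$, and the second is optimal for each $r$, up to an arbitrarily small error in $r$. In particular, the threshold for $k=n/2$ is $0.9401\ldots$. When the graph has a vertex cover of size $k$, the algorithm covers more than 94.3% of the weight.

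## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices with nonnegative edge weights. In the Max-Vertex Cover$_k$ (Max-VC$_k$) problem we must choose $k$ vertices so as to maximize the weight of the edges that have a chosen endpoint. An algorithm has *approximation ratio* $\alpha$ if it always covers at least $\alpha$ times the optimal weight.

Linear programming gives the ratio $3/4$. Feige and Langberg [FL01] showed that semidefinite programming does better. Their main theorem gives a ratio above $0.8$ when $k\ge n/2$, the same ratio when $G$ has a vertex cover of size $k$, and a ratio slightly above $3/4$ in general. The best ratio for general $k$ is now known to be about $0.929$, assuming the Unique Games Conjecture. The first two cases raise finer questions. How does the best ratio depend on $k/n$, and how does it depend on the fraction of the edges that can be covered? We answer the first question for constant $k/n\le 0.59$, and the second for every fraction.

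Our algorithm solves a semidefinite relaxation, which gives each vertex a fractional value $x_i$ and a vector. It rounds the vectors by Gaussian thresholds, choosing vertex $i$ with probability $q+\lambda(x_i-q)$. When $k=qn$, this contraction towards $q$ preserves the expected size of the solution. Most of our work goes into showing that, for the best $\lambda$, the worst edges belong to a one-parameter family. Two members of that family then yield a hard instance with the same ratio.

### 1.1 Previous work and our results

Table 1 compares our bounds with earlier ones. We call a problem *UG-hard* if it is NP-hard under the Unique Games Conjecture [Kho02]. A proof of the conjecture was recently announced [Ope26]; we keep it as an explicit assumption.

| Range | [FL01] | Best previous algorithm | Best previous hardness | This paper |
|---|---|---|---|---|
| $k=0.30n$ | $3/4+\varepsilon$ | 0.9291 | 0.9291 | 0.9291 |
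| $k=0.40n$ | $3/4+\varepsilon$ | 0.9291 | 0.9303 | **0.9303** |
| $k=0.45n$ | $3/4+\varepsilon$ | 0.9291 | 0.938 | **0.9363** |
| $k=0.50n$ | 0.8 | 0.9401 | 0.9431 | **0.9401** |
| $k=0.55n$ | 0.8 | 0.9401 | 0.9431 | **0.9422** |
| $k=0.59n$ | 0.8 | 0.9401 | 0.9435 | **0.9435** |
| $k\ge$ minimum VC | 0.8 | 0.9401 | 0.9431 | **0.9431** |

Table 1: The last column is both an approximation ratio and a UG-hardness bound. The decimals are numerical evaluations of exact formulas. In the last row, hardness refers to graphs in which $k$ vertices cover a $1-\varepsilon$ fraction of the weight.

**Algorithms:** Raghavendra and Tan [RT12] showed how to handle a cardinality constraint by conditioning a solution of the Lasserre hierarchy. Their rounding is the case $\lambda=1$ of ours, and its ratio was estimated numerically as $0.929$ (see [AS19]). Manurangsi [Man19] extended the algorithm to $k=o(n)$.

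Contraction towards $1/2$ is the rounding of Lewin, Livnat and Zwick [LLZ02] for Max-2SAT, in the form analyzed by Austrin [Aus07]. Austrin, Benabbas and Georgiou [ABG16] combined it with [RT12] to obtain the ratio $\alpha_{LLZ}=0.9401\ldots$ for $k=n/2$. This ratio extends to $k\ge n/2$ by adding isolated vertices, and to graphs with a vertex cover of size $k$ by the Nemhauser–Trotter argument of [FL01]. Our algorithm lies within the framework of [ABG16].

**Hardness:** The reduction of Austrin, Khot and Safra [AKS11] gives UG-hardness at about $0.9431$, quoted as $0.944$ in [Man19]. Austrin and Stanković [AS19] obtained a bound for each density $k/n$. Its minimum is about $0.929$, at density about $0.365$. They observed that this minimum agrees numerically with the ratio of [RT12]. Above that density their bounds leave a gap.

**Our results:** We close this gap up to density $0.59$. For densities between roughly $0.43$ and $0.58$ this requires harder instances than those of [AS19]. We combine two of their graphs, in the spirit of Austrin's mixture of two configurations for Max-2SAT [Aus07]. We also find the optimal tradeoff between the coverable and the covered fraction, as O'Donnell and Wu [OW08] did for Max-Cut. For this tradeoff the algorithm is that of [RT12, Man19], and our contribution is its analysis and the matching hardness.

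For the Max-2SAT rounding, the claim that the worst edges belong to a one-parameter family was Austrin's simplicity conjecture. Brakensiek, Huang and Zwick [BHZ24] proved it by interval arithmetic, combined with a local argument that equalizes the two biases. We need the claim for a continuum of roundings, and we equalize the biases by a global inequality. The only numerical inputs to our proofs are a few stated values of Gaussian integrals.

### 1.2 Structure

Section 2 states the guarantees and describes the algorithm. Section 3 analyzes the rounding of one edge, and Section 4 proves the hardness results. The Appendix bounds the optimal value of $\lambda$.

## 2 Max-Vertex Cover$_k$

We write $w(E)$ for the total weight, $w(U)$ for the weight covered by a vertex set $U$, and $Opt(G)$ for the optimum.

### 2.1 Gaussian probabilities

Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The function $I(y)=\phi(\Phi^{-1}(y))$ satisfies $I'=-\Phi^{-1}$ and $I''=-1/I$. For standard normal variables $X_1,X_2$ with correlation $\rho$, let
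$$\Gamma_\rho(y_1,y_2)=\Pr[X_1\le t_1,\ X_2\le t_2],\qquad t_i=\Phi^{-1}(y_i).$$
Put $A=(t_2-\rho t_1)/\sqrt{1-\rho^2}$ and $B=(t_1-\rho t_2)/\sqrt{1-\rho^2}$. The following derivatives are standard (see [BHZ24, Lemma 2.8]):
$$\frac{\partial\Gamma}{\partial y_1}=\Phi(A),\qquad \frac{\partial\Gamma}{\partial y_2}=\Phi(B),\qquad \frac{\partial\Gamma}{\partial\rho}=\frac{\phi(t_1)\phi(A)}{\sqrt{1-\rho^2}}=\frac{\phi(t_2)\phi(B)}{\sqrt{1-\rho^2}}.\tag{1}$$
Thus $\Gamma_\rho$ increases with $\rho$. For $\rho\ge0$ it is concave in each argument. The function $\Gamma_\rho(y,y)-y$ is convex and symmetric about $y=1/2$. We also use the maximal correlation inequality: a function of $X_1$ and a function of $X_2$ have correlation at most $|\rho|$.

Suppose that a distribution chooses each endpoint of an edge with probability $x$. It covers the edge with probability at most
$$c(x)=\min(2x,1),$$
with equality when the two choices have correlation $\rho(x)=-\min(x,1-x)/\max(x,1-x)$. Define
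$$C(x,y)=1-\Gamma_{\rho(x)}(1-y,1-y).$$
This is the probability that Gaussian thresholds with correlation $\rho(x)$ cover the edge, if each endpoint is chosen with probability $y$. It is concave in $y$, and strictly increasing in $y$ while it is below 1.

For $x\le1/2$ put $\gamma(x,y)=\Gamma_{\rho(x)}(y,y)$ and $\psi(x)=\gamma(x,x)$. Then $\psi(x)\le x^2$, and
$$C(x,y)=2y-\gamma(x,y),\qquad C(1-x,1-y)=1-\gamma(x,y).\tag{2}$$

### 2.2 Approximation algorithms based on semidefinite programming

Define
$$\alpha(q)=\max_{0\le\lambda\le1}\ \inf_{0<x\le1}\ \frac{C\big(x,\ q+\lambda(x-q)\big)}{c(x)}.\tag{3}$$
The maximum exists because an infimum of continuous functions is upper semicontinuous. At $q=1/2$, (3) is the formula for $\alpha_{LLZ}$ [Aus07, BHZ24].

Let $s$ be the largest convex function on $[0,1]$ such that $s(c(x))\le C(x,x)$ for all $x\in[0,1]$. It is continuous and nondecreasing, with $s(0)=0$ and $s(1)=1-\max\psi\approx0.9431$.

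**Theorem 2.1** *For every fixed $\varepsilon>0$ there are randomized polynomial time algorithms that, with high probability, return a set $U$ of $k$ vertices with the following weight.*

*(a) $w(U)\ge(\alpha(q)-\varepsilon)\,Opt(G)$, for every fixed $0<q\le0.59$ and all $k\ge qn$.*

*(b) $w(U)\ge(s(r)-\varepsilon)\,w(E)$, for all $k$, where $r=Opt(G)/w(E)$. In particular, the ratio is at least $s(1)-\varepsilon$ if $G$ has a vertex cover of size $k$.*

**The semidefinite relaxation:** We use the relaxation of [FL01], keeping the triangle inequalities that involve $v_0$. Write its unit vectors as $v_i=(2x_i-1)v_0+2u_i$ with $u_i\perp v_0$. The relaxation becomes
$$
\begin{array}{ll}
\text{Maximize}&\sum_{ij\in E}w_{ij}(1-z_{ij})\\
\text{subject to:}&\sum_i x_i=k,\qquad \|u_i\|^2=x_i(1-x_i),\\
&z_{ij}=(1-x_i)(1-x_j)+u_i\cdot u_j,\\
&\max(0,1-x_i-x_j)\le z_{ij}\le\min(1-x_i,1-x_j).
\end{array}
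$$
We rely on two known results.

- [Man19, Observation 6]: The $\min(n,k+\lceil k/\varepsilon\rceil)$ vertices of largest weighted degree contain a $k$-set that covers weight at least $(1-\varepsilon)Opt(G)$.
- [RT12, Theorem 4.6 and Fact 4.3]: Fix $\eta>0$, and let $V'\subseteq V$ have size $n'\ge k$. In polynomial time one can find a feasible solution with $x_i=0$ outside $V'$ and $\sum_{i,j\in V'}|u_i\cdot u_j|\le\eta n'^2$. Its value is at least the weight covered by the best $k$-subset of $V'$, minus $\eta w(E)$.

**The rounding technique:** Given $q$ and $\lambda$, put
$$p=1-q,\qquad \tau=1-\lambda,\qquad f(x)=q\tau+\lambda x,\qquad g(a)=1-f(1-a)=p\tau+\lambda a.$$
Let $\bar u_i=u_i/\|u_i\|$ if $\|u_i\|\ge\eta^{1/4}$. Otherwise, as in [ABG16], let $\bar u_i$ be a new unit vector orthogonal to all the others. Draw a standard Gaussian vector $\mathbf n$, and choose vertex $i$ if $\bar u_i\cdot\mathbf n\le\Phi^{-1}(f(x_i))$.

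**Algorithm $A_{VC}$:**

1. If $k\le1/\eta$, solve the instance by exhaustive search.
2. For part (a), take $V'=V$ and the value of $\lambda$ given by Lemma 2.2 below. For part (b), take $V'$ to be the set from [Man19] and $\lambda=1$.
3. Compute the solution of [RT12] on $V'$ and round it to a set $\tilde U$.
4. While the set has more than $k$ vertices, delete the vertex whose removal costs least. If it has fewer than $k$, add arbitrary vertices.
5. Repeat the rounding and step 4 polynomially many times, and return the best set.

**Analysis:** A *configuration* is a triple $(a,b,\rho)\in[0,1]^2\times[-1,1]$ for which
$$z=ab+\rho\sigma,\qquad\text{where }\sigma=\sqrt{a(1-a)b(1-b)},$$
satisfies $\max(0,a+b-1)\le z\le\min(a,b)$. An edge $ij$ has the configuration $(1-x_i,1-x_j,\bar u_i\cdot\bar u_j)$, and its value $z$ is within $\eta^{1/4}$ of $z_{ij}$. The set $\tilde U$ misses the edge with probability $\Gamma_\rho(g(a),g(b))$.

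Call a triple $(q,\lambda,\delta)$ *admissible* if
$$\delta\ge0.0557+0.57(p-0.4)\tau\tag{4}$$
and one of the following holds:

- $\tau=0$;
- $\tau\le0.072$ and $0.41\le p\le0.7$;
- $\tau\le0.111$ and $0.41\le p\le0.6$.

**Lemma 2.2** *For every $0<q\le0.59$, some $\lambda$ attaining the maximum in (3) makes $(q,\lambda,1-\alpha(q))$ admissible.*

**Lemma 2.3 (Main lemma)** *Let $(q,\lambda,\delta)$ be admissible and let $\beta\ge1-\delta$. If*
$$\Gamma_\rho(g(a),g(b))\le\delta+\beta z\tag{5}$$
*holds for all configurations of the form $(a,a,\rho(a))$, then it holds for all configurations.*

Lemma 2.2 is proved in the Appendix, and Lemma 2.3 in Section 3.

**Proof of Theorem 2.1:** For the configuration $(a,a,\rho(a))$ with $a=1-x$ we have $1-z=c(x)$, and the edge is covered with probability $C(x,f(x))$.

In part (a), apply Lemma 2.3 with $\beta=1-\delta=\alpha(q)$. Every edge is then covered with probability at least $\ell(1-z)$, where $\ell(r)=\alpha(q)r$.

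In part (b), consider any line $1-\delta-\beta(1-r)$ lying below $s$. At $r=1$ we get $\delta\ge\psi(0.4)>0.0557$, and at $r=0$ we get $\beta\ge1-\delta$. So Lemma 2.3 applies. As $s$ is the supremum of these lines, every edge is covered with probability at least $\ell(1-z)$, where now $\ell=s$.

In both cases $\ell$ is convex, continuous and nondecreasing. With $r=Opt(G)/w(E)$, Jensen's inequality gives $E[w(\tilde U)]\ge(\ell(r)-\varepsilon')w(E)$, where $\varepsilon'\to0$ as $\varepsilon,\eta\to0$.

It remains to control the size. We have $E|\tilde U|=q\tau n+\lambda k\le k$. The maximal correlation inequality gives $\mathrm{Var}|\tilde U|\le n'+\sqrt\eta\,n'^2$. Greedy deletion keeps at least a $k/|\tilde U|$ fraction of the covered weight, so the expected loss in step 4 is at most $w(E)\sqrt{\mathrm{Var}|\tilde U|}/k$. Now $n'/k\le1/q$ in part (a), $n'/k\le3/\varepsilon$ in part (b), and $k>1/\eta$. Hence the loss is at most $\varepsilon w(E)$ when $\eta$ is small enough.

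By Markov's inequality, step 5 comes within $\varepsilon w(E)$ of the expectation with high probability. In part (a) we have $Opt(G)\ge q\,w(E)$, so these additive errors are also small relative errors. Rescaling $\varepsilon$ completes the proof. ∎

## 3 The rounding of a single edge

We first show that unequal thresholds can be replaced by equal ones with a smaller correlation. Let
$$J(w)=1-\frac w2-\frac{w^2}{24}-\frac{w^3}{120}.$$

**Lemma 3.1** *Let $|\rho|<1$ and $0<\xi-h\le\xi+h<1$. There is a number $j$ with $0<j\le J(h^2/I(\xi)^2)$ such that*
$$\Gamma_\rho(\xi+h,\xi-h)\le\Gamma_{\rho'}(\xi,\xi),\qquad\text{where }1+\rho'=(1+\rho)j^2.$$

**Proof:** For $0\le y\le h$ define
$$\iota(y)=\frac{I(\xi+y)+I(\xi-y)}2,\qquad 1+\rho_y=(1+\rho)\frac{\iota(h)^2}{\iota(y)^2}.$$
Use the notation of (1) for $\Gamma_{\rho_y}(\xi+y,\xi-y)$. Since $\iota'=-(t_1-t_2)/2\le0$, we have $-1<\rho_y\le\rho$ and
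$$\frac{d\rho_y}{dy}=\frac{(1+\rho_y)(t_1-t_2)}{\iota(y)}\le\frac{(B-A)\sqrt{1-\rho_y^2}}{\sqrt{\phi(t_1)\phi(t_2)}}.$$
Taking the geometric mean of the two expressions for $\partial\Gamma/\partial\rho$ gives
$$\frac d{dy}\Gamma_{\rho_y}(\xi+y,\xi-y)\le\Phi(A)-\Phi(B)+(B-A)\sqrt{\phi(A)\phi(B)}\le0.$$
The last step uses the log-concavity of $\phi$, which gives $\phi(t)+\phi(A+B-t)\ge2\sqrt{\phi(A)\phi(B)}$ on $[A,B]$. So the inequality holds with $j=\iota(h)/I(\xi)$.

To bound $j$, put $\chi(y)=\iota(yI(\xi))/I(\xi)$. Then $\chi(0)=1$ and $\chi'(0)=0$. From $I''=-1/I$ and convexity of the reciprocal, $\chi''\le-1/\chi$. As $0<\chi\le1$, we first get $\chi\le1-y^2/2$. Hence $\chi''\le-1-y^2/2-y^4/4$, and integrating twice gives $\chi(y)\le J(y^2)$. ∎

**Proof of Lemma 2.3:** We may assume $\delta<1$, so $\beta>0$. If $\tau=0$ then $q$ plays no role, and we set $q=1/2$. Put $\Delta=\delta-p\tau$ and $u_0=(p-\frac12)\tau$. By (4), $\Delta\ge0.0557-(0.43p+0.228)\tau$. Substituting the extreme admissible values of $p$ and $\tau$ gives
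$$\delta\ge0.0557,\quad \Delta>0,\quad \lambda^2\ge0.79,\quad \frac{\lambda^2}4-11u_0^2\ge0.1962,\quad \sqrt{pq}\,\tau+1.72\Delta\ge0.0642\lambda.\tag{6}$$

The configurations form a compact set. Let $(a,b,\rho)$, with $a\ge b$, maximize
$$F=\Gamma_\rho(g(a),g(b))-\beta z,$$
and suppose for contradiction that $F>\delta$.

**Step 1: every configuration with $F>\delta$ has $\sigma>0$ and $-1<\rho<0$.** The expressions $g(b)-\beta b$ and $g(a)g(b)-\beta ab$ are affine in each variable, and are at most $\delta$ when $a,b\in\{0,1\}$. So both are always at most $\delta$.

If $\sigma=0$, then $z=b$ and $F\le g(b)-\beta b\le\delta$. If $\sigma>0$ and $\rho=-1$, then $a+b=1$ and $F=\max(0,(p-q)\tau)\le\delta$.

If $\sigma>0$ and $\rho\ge0$, then $\rho\le\rho_1=\sqrt{b(1-a)/(a(1-b))}$, the value at which $z=b$. By the maximal correlation inequality,
$$F\le g(a)g(b)+\rho\sqrt{g(a)(1-g(a))g(b)(1-g(b))}-\beta z.$$
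The right side is affine in $\rho$, and is at most $\delta$ at $\rho=0$. At $\rho=\rho_1$ it is at most $g(b)-\beta b$, because $b/a\le g(b)/g(a)$ and $(1-a)/(1-b)\le(1-g(a))/(1-g(b))$. So again $F\le\delta$.

**Step 2: a bound at the midpoint.** Put $m=(a+b)/2$, $d=(a-b)/2$, $v=m(1-m)$ and $\xi=g(m)=\frac12+u$. We claim that
$$K:=\frac{\lambda^2v}{I(\xi)^2}\ge1.23.\tag{7}$$
From $I''\le-\sqrt{2\pi}$ we have $2\pi I(\xi)^2\le(1-\pi u^2)^2$. Since $\rho<0$, we also have $\xi^2\ge g(a)g(b)>\delta+\beta z$. In particular $u>-0.264$.

Suppose first that $u\le0.264$. By (6),
$$\lambda^2v=\frac{\lambda^2}4-(u-u_0)^2\ge\frac{\lambda^2}4-11u_0^2-1.1u^2\ge0.1962-1.1u^2.$$
The function $2\pi(0.1962-1.1w)-1.23(1-\pi w)^2$ is concave, and is positive at $w=0$ and at $w=0.264^2$. This gives (7).

Suppose now that $u>0.264$, and put $x=1-m$ and $y=1-\xi=f(x)$. Since $y<0.236<q$, we have $x\le y$. From $\xi^2>\delta+\beta z$ and $z\ge1-2x$ we get $2(1-\delta)x>y(2-y)$. Hence $y>2\delta>0.11$ and $x>0.93y$. It follows that $v\ge0.93(\frac14-u^2)$ and $0.069\le u^2\le0.153$. On that interval $2\pi(\frac14-u^2)\ge1.7(1-\pi u^2)^2$, again by concavity in $u^2$ and a check of the endpoints. So $K\ge0.79\cdot0.93\cdot1.7>1.23$.

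**Step 3: the case $d^2\le0.76v$.** Let $Y=d^2/v$. The polynomial $J(w)^2$ is convex for $w\ge0$, because its coefficients of degree at least two are positive. Also $J(0)=1$ and $J(1.23\cdot0.76)^2=0.2394\ldots<0.24$. Therefore $J(1.23Y)^2\le1-Y$.

Apply Lemma 3.1 with $h=\lambda d$. Here $h^2/I(\xi)^2=KY\ge1.23Y$, so
$$\Gamma_\rho(g(a),g(b))\le\Gamma_{\rho'}(\xi,\xi),\qquad 1+\rho'\le(1+\rho)(1-Y).$$
Let $(m,m,\bar\rho)$ be the configuration with the same value of $z$. We have $\sigma\le\frac12(a(1-a)+b(1-b))=v-d^2$ and $\rho<0$. Hence
$$1+\bar\rho=\frac{v-d^2+\rho\sigma}{v}\ge(1+\rho)(1-Y)\ge1+\rho'.$$
Thus $(m,m,\bar\rho)$ also maximizes $F$. By Step 1, $\bar\rho<0$. By the hypothesis of the lemma, $\bar\rho>\rho(m)$. So $(m,\bar\rho)$ is an interior local maximum of
$$\Gamma_{\bar\rho}(g(m),g(m))-\beta\big(m^2+\bar\rho\,m(1-m)\big).$$
Its derivative in $\bar\rho$ vanishes, which gives $\partial\Gamma/\partial\rho=\beta v$. By (1), its second derivative in $m$ is then
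$$2(1-\bar\rho)\left(\frac{\lambda^2}{I(\xi)^2}\frac{\partial\Gamma}{\partial\rho}-\beta\right)=2\beta(1-\bar\rho)(K-1)>0.$$
This is a contradiction.

**Step 4: the case $d^2>0.76v$.** Put $a'=1-a$, $S=a'+b=1-2d$ and $W=\sqrt{a'b}$. Since $d\le\min(m,1-m)$, the assumption forces $0.43<m<0.57$. Then $v>0.245$, $d>0.43$ and $S<0.14$. As $2W\le S$,
$$2W(1-W)\le S(1-S)+2W^2=2(v-d^2)<0.12.$$
So $W<0.0642$.

We show that $F$ increases when $a$ and $b$ move towards each other. Keep $\rho$ fixed, and let $\dot a=-a(1-a)$ and $\dot b=b(1-b)$. The ratio $ab/((1-a)(1-b))$ stays constant. Therefore $z/\sigma$ and $(1-a-b+z)/\sigma$ stay constant, and the triple remains a configuration. Moreover $\dot\sigma=(a-b)\sigma$, so $\dot z=(a-b)z$.

Define
$$y_1=q\tau+\lambda a',\qquad y_2=p\tau+\lambda b,\qquad Q=\Gamma_{-\rho}(y_1,y_2),\qquad R=\lambda b-\beta z.$$
Since $y_1=1-g(a)$ and $y_2=g(b)$, we have $F=p\tau+R-Q$.

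Let $R_0=\min(R,\lambda(b-z))$ and $\mu=\min(a',b)$. Then $R_0\le\lambda\mu$. Also $R-R_0\le0.14\Delta$, because $\lambda-\beta\le\delta-\tau\le\Delta$ and $z<0.14$. With $\Delta_0=0.86\Delta$, the assumption $F>\delta$ therefore gives
$$0\le Q<R_0-\Delta_0.$$

We now compare the derivatives of $R$ and $Q$. First,
$$\dot R=(a-b)R+\lambda a'b\ge\big(a-b+\max(a',b)\big)R_0=(1-\mu)R_0.$$
Second, $\Gamma_{-\rho}$ is concave in each argument and vanishes when that argument is zero. So $\partial Q/\partial y_i\le Q/y_i$, and
$$\dot Q\le(1-\mu)Q\left(\frac{\lambda a'}{y_1}+\frac{\lambda b}{y_2}\right)<(1-\mu)R_0\left(\frac{\lambda a'-\Delta_0}{y_1}+\frac{\lambda b-\Delta_0}{y_2}\right).$$
The last inequality uses $Q<R_0-\Delta_0$ and $R_0\le\lambda\mu$.

It remains to show that the last bracket is at most 1. Put $T=\sqrt{pq}\,\tau$, and note that $y_1+y_2\ge2T+2\lambda W$. One minus the bracket, multiplied by $y_1y_2$, equals
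$$T^2-\lambda^2W^2+\Delta_0(y_1+y_2)\ge(T+\lambda W)(T+2\Delta_0-\lambda W).$$
This is nonnegative by (6) and $W<0.0642$. Hence $\dot F>0$, contradicting the maximality of $F$. ∎

## 4 Matching hardness results

**Theorem 4.1** *For every $\varepsilon>0$, the following tasks are UG-hard on edge-weighted simple graphs.*

*(a) For any fixed $0<q\le0.59$, approximating Max-VC$_k$ with $k=\lceil qn\rceil$ within $\alpha(q)+\varepsilon$.*

*(b) For any fixed $0<r\le1$, with $k$ part of the input, distinguishing $Opt(G)\ge(r-\varepsilon)w(E)$ from $Opt(G)\le(s(r)+\varepsilon)w(E)$.*

We use [AS19, Theorem 3.1] with correlation $\rho(x)$, which generalizes the reduction of [AKS11]. In our notation it says the following. Let $x\in(0,1)\setminus\{\frac12\}$ and $\varepsilon>0$. Unique Games with a sufficiently strong gap reduces in polynomial time to a graph $G_x$, with vertex weights and edge weights each summing to 1, such that:

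- in the Yes case, some set of vertex weight $x$ covers edge weight at least $c(x)-\varepsilon$;
- in the No case, for every $y$, each set of vertex weight $y$ covers at most $C(x,y)+\varepsilon$.

The loops of $G_x$ have total weight exponentially small in the number of labels, and we delete them.

We place two such graphs side by side. Their weights are chosen so that an additional vertex has the same marginal value in both. Write $C_y$ for $\partial C/\partial y$.

**Lemma 4.2** *Let $x_1,x_2\in(0,1)\setminus\{\frac12\}$ and $y_1,y_2\in(0,1)$. Let $(\theta_1,\theta_2)$ and $(\mu_1,\mu_2)$ be probability vectors such that, for some $\Lambda>0$,*
$$\theta_iC_y(x_i,y_i)=\Lambda\mu_i\quad(i=1,2),\qquad \sum\mu_ix_i=\sum\mu_iy_i=q.$$
*For every $\varepsilon>0$, with $w(E)=1$ and $k=\lceil qn\rceil$, it is UG-hard to distinguish $Opt(G)\ge\sum\theta_ic(x_i)-\varepsilon$ from $Opt(G)\le\sum\theta_iC(x_i,y_i)+\varepsilon$.*

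**Proof:** Build $G_{x_1}$ and $G_{x_2}$ from the same Unique Games instance and take their disjoint union. In part $i$, multiply the vertex weights by $\mu_i$ and the edge weights by $\theta_i$. Omit the part if $\mu_i=0$.

Next replace each vertex of weight $\omega$ by $\lceil M\omega\rceil$ copies, where $M$ is a sufficiently large polynomial. Spread the weight of each edge evenly over the pairs of copies of its endpoints. Rounding the sizes changes the estimates below by $o(1)$.

In the Yes case, take the copies of the two good sets. They form a $q+o(1)$ fraction of the vertices and cover $\sum\theta_ic(x_i)-\varepsilon$. Fixing the size greedily loses $o(1)$.

In the No case, let a $k$-set contain a $\zeta_i$ fraction of part $i$, so that $\sum\mu_i\zeta_i=q+o(1)$. Choose each original vertex independently, with probability equal to the fraction of its copies in the set. This preserves the covered weight in expectation. By concavity of $C$ in $y$, that weight is at most
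$$\sum\theta_iC(x_i,\zeta_i)+\varepsilon+o(1)\le\sum\theta_iC(x_i,y_i)+\Lambda\sum\mu_i(\zeta_i-y_i)+\varepsilon+o(1).$$
The sum multiplying $\Lambda$ is $o(1)$. Rescaling $\varepsilon$ gives the lemma. ∎

Fix $q\le0.59$ and a maximizer $\lambda$ in (3). Call $x$ *tight* if $C(x,f(x))=\alpha(q)c(x)$ and $x>0$.

**Lemma 4.3** *If $\lambda<1$, there is a tight $x\le q$. If $\lambda>0$, there is a tight $x\ge q$.*

**Proof:** The point $x=0.6$ shows that $\alpha(q)\le1-\psi(0.4)<0.945$. For $x\le\min(q,0.1)$ and any $\lambda$, the ratio in (3) is at least $1-\psi(x)/(2x)\ge0.95$. So the infimum is a minimum over a fixed compact interval.

If all tight points exceed $q$, a small increase in $\lambda$ raises the ratio in a neighborhood of those points. By compactness, the ratio stays above $\alpha(q)$ elsewhere. This contradicts the choice of $\lambda$. The second claim follows in the same way by decreasing $\lambda$. ∎

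**Proof of Theorem 4.1(a):** Take $\lambda$ from Lemma 2.2, and let $\delta=1-\alpha(q)$. The ratios at $x=\frac12$ and $x=1$ are $\min(1,1-(p-q)\tau)$ and $1-(p\tau)^2$. Since $p\tau<\delta$ by (6), neither point is tight.

If $\lambda<1$, take tight points $x_1\le q\le x_2$. Choose $\mu$ with $\sum\mu_ix_i=q$, put $y_i=f(x_i)$, and let $\theta_i$ be proportional to $\mu_i/C_y(x_i,y_i)$. Since $f$ is affine and fixes $q$, Lemma 4.2 applies. Its two values have ratio $\alpha(q)$.

If $\lambda=1$, take a tight $x\ge q$ and apply Lemma 4.2 with $x_i=y_i=x$. Then add isolated vertices until $k=\lceil qn\rceil$. ∎

**Proof of Theorem 4.1(b):** The point $(r,s(r))$ is a convex combination of two points $(c(x_i),C(x_i,x_i))$, with coefficients $\theta_i$. By continuity, we may move $x_1$ and $x_2$ away from $0$, $\frac12$ and $1$ at an arbitrarily small cost. Apply Lemma 4.2 with $y_i=x_i$ and with $\mu_i$ proportional to $\theta_iC_y(x_i,x_i)$. ∎

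## 5 Summary and concluding remarks

Under the Unique Games Conjecture, the approximation threshold of Max-VC$_k$ at density $q\le0.59$ is $\alpha(q)$, and the optimal tradeoff between the coverable and the covered fraction is $s$. Gaussian thresholds with an affine choice of probabilities attain both.

We have not determined the threshold for $q>0.59$, although Theorem 2.1(a) still gives the ratio $\alpha(0.59)-\varepsilon$ there. Our analysis needs $p\tau\le\delta$. Numerically, this fails for the maximizer of (3) near $q=0.6$, so larger densities may call for a different rounding.

## Appendix

## A The optimal value of $\lambda$

For $0<x,y<\frac12$, put $\kappa=\sqrt{1-2x}$, $t=|\Phi^{-1}(y)|$ and $u=t/\kappa$. The function $N(u)=\phi(u)/\Phi(-u)$ is convex, with derivative between 0 and 1 [Sam53]. By (1),
$$D:=\frac{\partial\gamma}{\partial y}=2\Phi(-u),\qquad H:=-\frac{\partial\gamma}{\partial x}=\frac{\phi(t)\phi(u)}{\kappa(1-x)},\qquad L:=\frac HD=\frac{\phi(t)N(u)}{\kappa+\kappa^3}.$$
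By convexity, $|\Phi^{-1}(x)|/\kappa^2$ decreases in $x$. It is always at least $\sqrt{\pi/2}>1.25$, and it is at most $1.3$ for $x\ge0.32$. On the diagonal $y=x$, it follows that $D$ and $H$ both increase with $x$. On that diagonal we also have $\psi'=D-H$.

**Lemma A.1**

*(i) If $0.41\le y\le x<\frac12$, then $L\ge0.9$.*

*(ii) Let $x\le y<\frac12$. Then $L\le0.91$ if $x\le0.4$, and $L\le1.005$ if $x\le0.42$.*

*(iii) We have $\psi(x)\le0.144x$ for all $x\le\frac12$, and $\psi(x)\le0.136x$ for $x\ge0.42$. The maximum of $\psi(x)/x$ is attained at some $x^*>0.3$.*

**Proof:** (i) Here $u\ge1.25\kappa$ and $\phi(t)\ge0.388$. The tangent to $N$ at $\frac12$ gives $N(u)\ge0.775+0.731u$. So $L\ge0.388(0.775+0.913\kappa)/(\kappa+\kappa^3)$. This bound decreases in $\kappa$, and exceeds $0.9$ at $\kappa=\sqrt{0.18}$.

(ii) If $x\le0.32$, then $\kappa\ge0.6$. From $N(u)\le0.798+u$ and $t\phi(t)\le0.242$ we get $L\le(0.319+0.242/0.6)/0.816<0.89$.

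If $x\ge0.32$, then $u\le1.3\kappa\le0.78$. Since $N(0)<0.798$ and $N(0.78)<1.353$, convexity gives $L\le0.399(0.798+0.925\kappa)/(\kappa+\kappa^3)$. This bound decreases in $\kappa$. It is below $0.91$ at $\kappa=\sqrt{0.2}$ and below $1.005$ at $\kappa=0.4$.

(iii) We use the following values on the diagonal. The errors are below $2\cdot10^{-5}$ for $\psi$ and below $10^{-3}$ for $D+H$.

| $x$ | .14 | .20 | .26 | .30 | .32 | .34 | .36 | .38 | .40 | .42 |
|---|---|---|---|---|---|---|---|---|---|---|
| $\psi$ | .01231 | .02217 | .03326 | .04078 | .04441 | .04785 | .05100 | .05370 | .05576 | .05684 |
| $D+H$ | .257 | .377 | .517 | .629 | .694 | .766 | .848 | .945 | 1.060 | 1.206 |

Consider two consecutive points at distance $h$, and let $\omega$ be the increase of $D+H$ between them. The values of $\psi'$ between these points lie in an interval of length $\omega$. So $\psi$ exceeds its chord by at most $h\omega/4$. The table then gives $\psi(x)\le0.141x$ on $[0.14,0.3]$ and $\psi(x)\le0.144x$ on $[0.3,0.42]$.

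For $x\le0.14$, use $\psi(x)\le x^2$. For $x\ge0.42$, part (i) gives $\psi'=D(1-L)\le0.1$, so $\psi(x)\le0.057+0.1(x-0.42)\le0.136x$. Finally, $\psi(0.36)/0.36>0.141$, so the maximum lies beyond $0.3$. ∎

**Proof of Lemma 2.2:** Let $\delta=1-\alpha(q)$. By (2), the choice $\lambda=1$ has value $1-\psi(x^*)/(2x^*)$. Hence $\delta\le0.072$.

If $q\le0.3$, then $f(x^*)\le x^*$ for every $\lambda$. So $\lambda=1$ is optimal, and $\delta>0.07$. This triple is admissible.

Now let $0.3<q\le0.59$, and let $\lambda$ be any maximizer. By (2),
$$\gamma(a,g(a))\le\delta\qquad\text{for all }a\le\tfrac12.\tag{8}$$
Take $a=0.4$, where $g(a)=0.4+(p-0.4)\tau$. We have $\gamma(0.4,0.4)>0.0557$ and $D(0.4,0.4)>0.57$. Convexity of $\gamma$ in $y$ now gives (4).

If $\tau\le\delta$, then $\tau\le0.072$ and we are done. So assume $\tau>\delta$. We must show that $\tau\le0.111$ and $q\ge0.4$. Lemma 4.3, whose proof does not use the present lemma, gives a tight point $x\le q$. It is not $\frac12$, because $q\ge\frac12$ implies $C(\frac12,f(\frac12))=1$.

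*Case 1: $x>\frac12$.* Put $a=1-x$. Then $0.41\le p\le g(a)\le a$, and $a$ is an interior maximum of the left side of (8). Differentiating gives $\lambda=L(a,g(a))$. By Lemma A.1(i), $\tau\le0.1$. Also $q>\frac12$.

*Case 2: $x<\frac12$.* Put $y=f(x)\in[x,q]$. Tightness says that
$$\gamma(x,y)=2\tau(q-x)+2\delta x.\tag{9}$$
We compare this with (8) at $a=x$, where $g(x)=y+(1-2q)\tau$.

Suppose that $q\ge\frac12$. Then $g(x)\le\min(y,1-y)$. The function $\gamma(x,y)-y$ is convex in $y$ and symmetric about $\frac12$, so $\delta\ge\gamma(x,y)+(1-2q)\tau$. Together with (9), this gives $\tau\le\delta$, contrary to our assumption.

Hence $q<\frac12$. Evaluate $D$ and $L$ at $(x,y)$, and note that $0<D<1$. By (8), (9) and convexity,
$$\delta(1-2x)\ge\tau\big(2(q-x)+D(1-2q)\big)\ge D\tau(1-2x).$$
Therefore
$$D\tau\le\delta.\tag{10}$$
Also, $x$ is an interior minimum of $2f(x)-\gamma(x,f(x))-2(1-\delta)x$. Differentiating gives
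$$\delta=\left(1-\frac D2\right)\tau+\frac D2(1-L).\tag{11}$$
Since $\tau>\delta$, we must have $1-L<\delta\le0.072$. By Lemma A.1(ii), $x>0.4$, and so $q>0.4$.

If $x\le0.42$, then $L\le1.005$. Now (10) and (11) give $\tau\le1.5\delta+0.0025<0.111$.

If $x>0.42$, then $D\ge D(0.42,0.42)>0.613$. Since $y\ge x$, tightness and Lemma A.1(iii) give $\delta\le\psi(x)/(2x)\le0.068$. By (10), $\tau\le0.068/0.613<0.111$. ∎
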